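# Shannon's Bounds Are the Best Efficient Estimates of the Rate-Distortion Function of Log-Concave Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-based and other neural methods aim to compute the rate-distortion (RD) function and the optimal conditional distribution of high-dimensional sources. Their most favorable inputs are strongly log-concave sources with a known energy. For these sources Langevin sampling is fast, and both the Shannon lower bound and the Gaussian upper bound can be computed in polynomial time. We prove that, in the worst case, no efficient method narrows the interval between these bounds by any fixed fraction, unless NP ⊆ BPP. At every fixed distortion level, it is NP-hard under randomized reductions to decide whether the RD function lies almost at the bottom or almost at the top of the interval. This holds even if the energy has bounded-degree interactions, its Hessian is arbitrarily close to the identity, and the length of the interval is proportional to the dimension. It is also hard to sample any conditional distribution that improves on the Gaussian bound by a fixed fraction of the interval, even when almost the whole improvement is attainable. The estimation result extends to high-temperature binary sources under Hamming distortion.

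## I. Introduction

The rate-distortion (RD) function gives the least rate at which a source can be described with a prescribed fidelity. For squared error, Shannon [1] placed it between two quantities. The lower bound depends only on the entropy of the source, and the upper bound only on its variance. Their difference measures how far the source is from Gaussian [2], and it has been bounded for log-concave sources in [3]. Locating the RD function inside this interval generally requires computation.

The Blahut-Arimoto algorithm [4] does this on small alphabets, but discretization makes its cost exponential in the dimension. Recent estimators instead use variational autoencoders [5], generator networks [6], or moving particles [7]. Following Li and Guyot [8], Wu, Xu, Chen, Wu and Zhang [9] describe both the reproduction marginal and the conditional distribution by one energy function. Their energy-based RD (EBRD) algorithm minimizes the dual free energy using Langevin samples. They study its consistency, observe errors as the dimension and rate grow, and propose better sampling as the route to larger problems. Scaling remains a challenge in the survey [10].

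Consistency says nothing about running time. For an arbitrary energy, hardness would be unsurprising, since even sampling the source can be intractable. The real question is whether the RD problem becomes tractable once sampling and integration of the source are easy. Hardness is known for quantizer design [11], the information bottleneck [12], and Wyner's common information [13]. Those results concern nonconvex problems given by probability tables, a format in which the RD problem is convex and efficiently solvable. To our knowledge, no hardness result was known for the RD function of log-concave sources.

In this paper, we show that Shannon's interval is the exact worst-case limit of efficient computation for such sources. Approaching the lower bound amounts to writing the source approximately as a Gaussian convolution. This is a moment problem for the reproduction, and moment problems can be NP-hard [14]. The difficulty is that the source must be written down without a solution, yet must resemble a noisy copy of one. We therefore construct parity systems whose solutions can be randomized locally so that their low-order moments reveal only the values of the constraints. The requirement is akin to zero knowledge in two-prover proofs [15]. The construction applies the hypergraph product of Tillich and Zémor [16] to Håstad's linear systems [17]. We then embed these systems in a nearly Gaussian energy and determine the RD function to leading order in both cases.

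## II. Preliminaries

### A. Energy-Based Sources

We consider a source $X$ on $\mathbb R^d$ with density $p\propto e^{-E}$. The energy $E$ is given by a formula from which its values and gradients can be computed in polynomial time. We call the source *well-conditioned* if $\frac12I\preceq\nabla^2E\preceq2I$. Such a source can be sampled by Langevin steps [18], and its normalization factor can be estimated [19], to inverse-polynomial accuracy in randomized polynomial time. The same then holds for its variance and its entropy $h(X)=\mathbb E E(X)+\log\int e^{-E}$.

Logarithms are natural. We write $\gamma$ for the standard Gaussian law or density and $Z$ for a standard Gaussian vector, in the dimension required. Norms and inner products of functions are those of $L^2(\gamma)$. For a polynomial $P$, let $P_l$ be its Hermite component of degree $l$. The Mehler operator $\mathsf M_\rho P(x)=\mathbb EP(\rho x+\sqrt{1-\rho^2}Z)$ multiplies $P_l$ by $\rho^l$. For a vector $u$ and an index set $S$, put $u_S=\prod_{a\in S}u_a$.

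### B. Rate-Distortion Theory

Let $\sigma^2=\mathbb E|X-\mathbb EX|^2/d$ and

$$R(D)=\inf\{I(X;Y):\mathbb E|X-Y|^2\le dD\}.$$

For $D\le\sigma^2$, Shannon's bounds are

$$R_L:=h(X)-\tfrac d2\log(2\pi eD)\ \le\ R(D)\ \le\ R_U:=\tfrac d2\log(\sigma^2/D).$$

Put $\kappa(t)=t-1-\log t$. For a centered source, the length of this interval is

$$J:=R_U-R_L=\mathrm{KL}(p\|\gamma)-\tfrac d2\kappa(\sigma^2).\tag{1}$$

We use two standard forms of duality. First, for a pair $(X,Y)$ with finite information and distortion, define the Lagrangian

$$\mathcal L(X,Y)=I(X;Y)+\frac{\mathbb E|X-Y|^2-dD}{2D}.$$

Then $\mathcal L-R_L=\mathbb E\,\mathrm{KL}(P_{X|Y}\|\mathcal N(Y,DI))$. The Donsker-Varadhan inequality gives, for every bounded $f$,

$$\mathcal L(X,Y)-R_L\ge\mathbb E_pf-\mathbb E_Y\log\mathbb E_Ze^{f(Y+\sqrt DZ)}.\tag{2}$$

Second, let $F_\beta(q)=-\mathbb E\log\int e^{-\beta|X-y|^2}q(dy)$ be the free energy minimized by EBRD. Then $R(D)=\sup_{\beta>0}[\inf_qF_\beta(q)-\beta dD]$, and the bracket is concave in $\beta$ [20]. Substituting $\beta=1/(2D')$ gives the deconvolution form (compare [7])

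$$R(D)-R_L=\sup_{D'>0}\Big[K(D')-\tfrac d2\kappa(D/D')\Big],\qquad K(D')=\inf_q\mathrm{KL}\big(p\,\|\,q*\mathcal N(0,D'I)\big).\tag{3}$$

The function $K$ is nondecreasing, since Gaussian noise can be absorbed into $q$.

### C. Free Energy of Weak Local Interactions

A *dependency graph* for a family of random variables is a graph such that disjoint subfamilies with no edge between them are independent. The next lemma is a standard use of zero-free regions [21], [22].

**Lemma 1.** Let $V_1,\dots,V_m$ be complex random variables with a dependency graph of degree at most $\ell$, where $\ell\ge1$. Put $\alpha_0=1/(2e^2(\ell+1))$.

(a) If all $|V_j|\le\alpha_0$, then $\mathbb E\prod_j(1+V_j)\ne0$.

(b) If all $|V_j|\le\alpha\le\alpha_0/4$ and $f=\sum_jV_j$, then
$$\log\mathbb Ee^f=\mathbb Ef+\tfrac12\mathbb E(f-\mathbb Ef)^2+O_\ell(\alpha^3m).$$

(c) Suppose that real pairs $(V_j,V_j')$ have such a graph and that $|V_j|,|V'_j|\le\alpha\le\alpha_0/8$. With $H=\sum_jV'_j$,
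$$\mathbb E[fe^H]/\mathbb Ee^H=\mathbb Ef+\mathrm{Cov}(f,H)+O_\ell(\alpha^3m).$$

*Proof.* Expand the product in (a) and factor each term over connected components. This gives a polymer partition function whose polymers are connected sets $S$, with weights $|\mathbb EV_S|\le\alpha_0^{|S|}$. By the Kotecký-Preiss criterion [21], it is nonzero if $\sum_{S'}|\mathbb EV_{S'}|e^{|S'|}\le|S|$ for every $S$, where $S'$ ranges over polymers meeting or adjacent to $S$. A vertex lies in at most $(e\ell)^{i-1}$ connected sets of size $i$. The sum is therefore at most $|S|(\ell+1)\sum_{i\ge1}(e\ell)^{i-1}(e\alpha_0)^i\le|S|$.

For (b), apply (a) to $e^{zV_j}-1$. It shows that $\log\mathbb Ee^{zf}$ is analytic for $|z|\le r=\alpha_0/(2\alpha)$. This function vanishes at $0$ and has real part at most $m$. By the Borel-Carathéodory inequality, its $i$th Taylor coefficient has modulus at most $2mr^{-i}$. Summing over $i\ge3$ proves (b).

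For (c), apply (b) to $H+zf$ with $|z|\le1$, and differentiate at $0$ using Cauchy's estimate. ∎

## III. Hardness of the Rate-Distortion Function

### A. Main Results

Our sources consist of $\nu$ blocks $x_a\in\mathbb R^N$, so $d=N\nu$. Their energy is

$$E(x)=\tfrac12|x|^2-H(x),\qquad H(x)=\delta\sum_{t\in\mathcal T}b_t\prod_{a\in t}\Psi(x_a).\tag{4}$$

Here $b_t=\pm1$, each $t$ is a set of $k$ blocks, and each block belongs to at most $\Delta$ of these sets.

**Theorem 1.** Fix a rational $D\in(0,1)$ and $\eta\in(0,\frac12)$. There are positive constants $k,N,\Delta,\delta,c_0$, a bounded $C^2$ function $\Psi$, and a randomized polynomial-time map from SAT formulas to sources (4), such that the following hold with probability at least $0.9$.

1. The dimension $d$ is at least the length of the formula, $\sigma^2>D$, $J\ge c_0d$, and $(1-\eta)I\preceq\nabla^2E\preceq(1+\eta)I$ everywhere.
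2. If the formula is satisfiable, then $R(D)\le R_L+\eta J$.
3. If the formula is unsatisfiable, then $R(D)\ge R_U-\eta J$.

**Corollary 1.** For well-conditioned sources with $\sigma^2\ge D$, the value $R(D)$ can be estimated within $\frac12J+1$ in randomized polynomial time. For every fixed rational $D\in(0,1)$ and every $\eta>0$, error $(\frac12-\eta)J+o(d)$ is impossible in randomized polynomial time unless NP ⊆ BPP.

*Proof.* For the first claim, estimate $(R_L+R_U)/2$ as in Section II-A. For the second, apply Theorem 1 with $\eta/2$. Comparing the supposed estimate with the midpoint then decides satisfiability. ∎

Samples can be generated from the energy, so the corollary also covers estimators that work from data. The next theorem concerns reconstruction of the conditional distribution. It applies even to an algorithm that never evaluates its own rate. Real outputs are understood to be rounded to inverse-polynomial precision.

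**Theorem 2.** Fix $D$ and $\eta$ as in Theorem 1. Consider the sources (4) that satisfy its item 1 and have $R(D)\le R_L+\eta J$. Suppose that a randomized polynomial-time algorithm, given any such source, samples within total variation distance $o(1)$ the $Y$-marginal of some pair with $X\sim p$ and

$$\mathcal L(X,Y)\le R_U-\eta J.$$

Then NP ⊆ BPP. In particular, this follows if one can efficiently sample a conditional distribution with distortion at most $dD$ and rate at most $R_U-\eta J$.

### B. Construction of the Source

The construction uses three lemmas, proved in the appendices.

A *parity system of width $w$* has $\nu$ variables, partitioned into cells of size $w$, and a family $\mathcal T$ of $M$ *tests* with signs $b_t$. Every test is a union of 11 cells, so it has $k=11w$ variables. Distinct tests share at most three cells. Every variable lies in at least one and at most $\Delta$ tests, so $\nu/k\le M\le\Delta\nu$. Define

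$$\mathrm{val}(g)=\frac1M\sum_tb_tg_t,\qquad g\in[-1,1]^\nu.$$

**Lemma 2.** For all $w\ge1$ and $\epsilon\in(0,1)$, there are $\Delta$ and a randomized polynomial-time map from SAT formulas to parity systems of width $w$ with the following property. With probability at least $0.9$, $\nu$ is at least the length of the formula and:

- **(No)** If the formula is unsatisfiable, then $\mathrm{val}(g)\le\epsilon$ for all $g$.
- **(Yes)** If it is satisfiable, there is a random vector $W\in\{\pm1\}^\nu$ with a dependency graph of degree at most $\Delta$. Each $W_t$, $t\in\mathcal T$, equals a constant $b'_t$, and $b'_t=b_t$ for at least $(1-\epsilon)M$ tests. Moreover, $\mathbb EW_S=0$ for every nonempty $S\notin\mathcal T$ with $|S|\le k$.

A reproduction takes unbounded real values, whereas (No) concerns bounded assignments. The second lemma controls the large values. Put $c=\sqrt{2/\pi}$.

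**Lemma 3.** For every $\eta_1>0$ there are an even $w$, a number $\Lambda\ge1$, and a polynomial $Q$ of degree $k=11w$ in 11 cells of $w$ variables, even in each variable, such that:

(a) $Q(\xi)\ge|\xi_1\cdots\xi_k|\,\mathbf 1\{\max_i|\xi_i|>\Lambda\}$ on $\mathbb R^k$;

(b) $\mathbb E_\gamma Q\le\eta_1c^k/2$ and $\|Q_k\|^2\le\eta_1/2$;

(c) every monomial of degree $k$ in $Q$ involves at least four cells.

The third lemma turns a block observed at noise level $D$ into a scalar Gaussian observation with a very small correlation $s$. For a large odd integer $n$, put

$$s=(1-D)^{n/2},\qquad D_1=D+s,\qquad\rho_1=\sqrt{1-D_1}.$$

Fix an odd, $C^2$, piecewise polynomial function $\tau$ with $\tau(u)=u$ for $|u|\le3n$, $|\tau|\le4n$, and $|\tau'|,|\tau''|\le1$. Let $d_W$ denote the 1-Wasserstein distance.

**Lemma 4.** Fix $D$ and $k$. For all large odd $n$ there are $N$, a set $\mathcal B\subset\mathbb R^N$, and explicit odd, bounded, Lipschitz, $C^2$ functions $U,\Psi$ on $\mathbb R^N$ such that:

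(a) $d_W(U(Z),\mathcal N(0,1))$, $\gamma(\mathcal B)$ and $\gamma(\Psi\ne\tau(U))$ are at most $s^{3k}$.

(b) $|\Psi|\le4n$, and $|\nabla\Psi|,\|\nabla^2\Psi\|_{\rm op}=O(n)$ everywhere.

(c) Let $\mu(y)$ be $\mathbb EU(y+\sqrt DZ)$ clipped to $[-2n,2n]$. Every $y\in\mathbb R^N$ satisfies at least one of
$$\mathbb P(y+\sqrt DZ\in\mathcal B)\ge\tfrac12,\qquad d_W\big(U(y+\sqrt DZ),\mathcal N(\mu(y),1-s^2)\big)\le s^{3k}.$$

(d) The function $\phi(x)=(1-s)\,\mathbb E\,\mathrm{sgn}\,U(\rho_1x+\sqrt{D_1}Z)$ satisfies $\gamma(|\phi-cs\Psi|>s^{3/2})\le s^{3k}$.

Algorithm 1 gives the order in which the constants are chosen.

> **Algorithm 1. Construction of the hard source**
>
> **Input:** a SAT formula. The numbers $D$ and $\eta$ are fixed.
>
> 1. Put $\eta_1=\eta/8$, and take $w,k,\Lambda,Q$ from Lemma 3.
> 2. Put $\epsilon=\eta c^k\Lambda^{-k}/16$, and generate a parity system by Lemma 2. This fixes $\Delta$.
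> 3. Choose a large odd constant $n$, and take $N,U,\Psi$ from Lemma 4.
>
> **Output:** the energy (4) with $\delta=(cs)^k$.

For the rest of this section, asymptotic notation refers to $n\to\infty$ with the earlier constants fixed. All estimates are uniform in the parity system and do not depend on $N$. Thus one value of $n$ works for all formulas. Put

$$\Gamma=\tfrac12\delta^2M.$$

Two facts will be used repeatedly.

First, we apply Lemma 1(b) and (c) to sums of $O(\nu)$ terms of size $O(\delta n^k)$. Each term depends on at most $k$ independent blocks, and each block enters $O(1)$ terms. The error is therefore $O(\delta^3n^{3k}\nu)=o(\Gamma)$.

Second, suppose that $u$ is within $s^{3k}$ in $d_W$ of a Gaussian with mean in $[-2n,2n]$ and variance at most 1. Then the moments of $\tau(u)$ of order at most $2k$ agree with those of that Gaussian up to $O(s^{2k})$. Indeed, these powers of $\tau$ are $O(n^{2k})$-Lipschitz, and the Gaussian leaves $[-3n,3n]$ with probability $O(e^{-n^2/2})$. By Lemma 4(a), the same accuracy holds for mixed moments of $\tau(U)$ and $\Psi$ under $\gamma$.

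**Proposition 1.** The source satisfies $\sup_x\|\nabla^2E(x)-I\|_{\rm op}=o(1)$ and $\sigma^2=1+o(1)$. Both $\mathrm{KL}(p\|\gamma)$ and $J$ equal $(1+o(1))\Gamma$.

*Proof.* Each block row of $\nabla^2H$ has at most $k\Delta$ nonzero blocks, each of norm $O(\delta n^k)$. This proves the Hessian bound.

Since $\Psi$ is odd, the terms of $H$ are centered and orthogonal under $\gamma$. Hence $\mathrm{Var}_\gamma H=(2+o(1))\Gamma$, and Lemma 1 gives

$$\mathrm{KL}(p\|\gamma)=\mathbb E_pH-\log\mathbb E_\gamma e^H=(1+o(1))\Gamma.$$

The source is centered because $k$ is even. Given the other blocks, $X_a$ has density

$$\gamma(x_a)e^{u\Psi(x_a)}/\mathbb E_\gamma e^{u\Psi},\qquad\sup|u\Psi|=O(\delta n^k),\tag{5}$$

for some number $u$. The function $A(x_a)=(|x_a|^2-N)/\sqrt N$ is even, with $\mathbb E_\gamma A=0$ and $\|A\|^2=2$. Therefore

$$\mathbb E_\gamma[Ae^{u\Psi}]=\mathbb E_\gamma[A(\cosh(u\Psi)-1)]=O(\delta^2n^{2k}).$$

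It follows that $\sigma^2-1=O(\delta^2n^{2k}/\sqrt N)$, so $d\kappa(\sigma^2)=O(\delta^4n^{4k}\nu)=o(\Gamma)$. Now use (1). ∎

### C. Decoding an Assignment from a Reproduction

For $y=(y_a)\in\mathbb R^d$, let $g(y)_a$ be $\mu(y_a)/(s\Lambda)$ clipped to $[-1,1]$. This map is Lipschitz and computable in polynomial time. The next proposition shows that any substantial gain over $R_U$ forces $g(Y)$ to correlate with the tests.

**Proposition 2.** Every pair $(X,Y)$ with $X\sim p$ satisfies

$$\mathcal L(X,Y)\ge R_L+\Gamma\Big[1-3\eta_1-2(\Lambda/c)^k\,\mathbb E\,\mathrm{val}(g(Y))-o(1)\Big].$$

*Proof.* We construct a function $f$ for (2).

*Step 1: a polynomial certificate.* On $\mathbb R^\nu$, define

$$T(\xi)=\sum_tb_t\xi_t,\qquad P(\xi)=\sum_tQ\big((\xi_a)_{a\in t}\big)+\zeta\sum_a\xi_a^k.$$

Distinct tests share at most three cells. By Lemma 3(c), the degree-$k$ Hermite components of the different copies of $Q$ are orthogonal. Since $\nu\le kM$, we can fix $\zeta=\zeta(k,\eta_1)>0$ so that

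$$P_0\le\eta_1c^kM,\qquad\|P_k\|^2\le\eta_1M.$$

Let $g$ be $\xi/\Lambda$ clipped coordinatewise to $[-1,1]$. By Lemma 3(a), $|\xi_t-\Lambda^kg_t|$ is at most the copy of $Q$ on $t$. Hence

$$T(\xi)-P(\xi)\le\Lambda^kM\,\mathrm{val}(g)-\zeta\sum_a\xi_a^k.\tag{6}$$

Set $G=T-\sum_{l=1}^ks^{k-l}P_l$. It is a sum of $O(\nu)$ polynomials with bounded coefficients, one for each test and one for each variable. The polynomial $T$ has pure Hermite degree $k$, and $P$ is even in each variable. Thus

$$\mathbb E_\gamma G=0,\quad\langle G,T\rangle=M,\quad\|G\|^2\le(1+\eta_1+o(1))M,\quad\mathsf M_sG=s^k(T-P+P_0).\tag{7}$$

Our dual function is

$$f(x)=\delta\,G\big((\tau(U(x_a)))_a\big)-\#\{a:x_a\in\mathcal B\}.$$

*Step 2: its mean under the source.* By (5), $\mathbb P(X_a\in\mathcal B)\le2s^{3k}$, so the second term has mean $o(\Gamma)$. For the first term, Lemma 1(c), the moment comparison and (7) give

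$$\mathbb E_pf=\delta\,\mathbb E_\gamma G+\delta^2\langle G,T\rangle+o(\Gamma)=(2+o(1))\Gamma.\tag{8}$$

*Step 3: its exponential moment around an arbitrary point.* Fix $y$ and write $\mu_a=\mu(y_a)$. Call block $a$ *bad* if the first alternative in Lemma 4(c) holds for $y_a$. For a bad block, draw a fresh independent $u_a\sim\mathcal N(\mu_a,1-s^2)$. For every other block, put $u_a=U(y_a+\sqrt DZ_a)$.

Changing one argument of $G$ within $[-4n,4n]^\nu$ changes its value by at most $Cn^k$, for a constant $C$. Therefore

$$f(y+\sqrt DZ)\le\delta G(\tau(u))+\sum_{a\text{ bad}}\Big(C\delta n^k-\mathbf 1\{y_a+\sqrt DZ_a\in\mathcal B\}\Big).$$

The terms on the right are independent. Each bad block contributes a factor of at most $e^{o(1)}(1+e^{-1})/2<1$ to the exponential moment. By Lemma 1(b) and the moment comparison, with $u'=\mu+\sqrt{1-s^2}Z$,

$$\log\mathbb Ee^{f(y+\sqrt DZ)}\le\delta\,\mathbb EG(u')+\tfrac12\delta^2\,\mathrm{Var}\,G(u')+o(\Gamma).\tag{9}$$

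Apply (6) and (7) at $\xi=\mu/s$. They give

$$\mathbb EG(u')\le s^kM\big[\Lambda^k\mathrm{val}(g(y))+\eta_1c^k\big]-\zeta\sum_a\mu_a^k.$$

The variance of $G(u')$ is a sum of $O(\nu)$ covariances. Each is a polynomial with bounded coefficients in $1-s^2$ and at most $2k$ of the $\mu_a$, of degree at most $2k$. Each $\mu_a$ enters $O(1)$ of them. Consequently,

$$\mathrm{Var}\,G(u')\le\|G\|^2+O(s^2\nu)+O\Big(\sum_a(|\mu_a|+\mu_a^{2k})\Big)\le(1+\eta_1+o(1))M+O(n^k)\sum_a\mu_a^k.$$

The last step uses $|\mu_a|\le1/n+n^{k-1}\mu_a^k$ and $|\mu_a|\le2n$.

The total coefficient of $\sum_a\mu_a^k$ in (9) is $-\delta\zeta+O(\delta^2n^k)$, which is negative for large $n$. Since $\delta s^kM=2\Gamma c^{-k}$, we obtain, uniformly in $y$,

$$\log\mathbb Ee^{f(y+\sqrt DZ)}\le\Gamma\big[1+3\eta_1+2(\Lambda/c)^k\mathrm{val}(g(y))+o(1)\big].$$

Substituting this and (8) into (2) proves the proposition. ∎

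### D. Building a Reproduction from an Assignment

**Proposition 3.** In case (Yes) of Lemma 2, $R(D)\le R_L+(4\epsilon+o(1))\Gamma$.

*Proof.* *Step 1: the reproduction law.* Draw $W$. Given $W$, draw independent blocks $\Xi_a$ with densities

$$\gamma(\xi)\big[1+(1-s)W_a\,\mathrm{sgn}\,U(\xi)\big].$$

Let $q$ be the law of $\rho_1\Xi$. Since the Mehler operator is self-adjoint, $q*\mathcal N(0,D_1I)$ has density

$$r(x)=\gamma(x)\,\Pi\big((\phi(x_a))_a\big),\qquad\Pi(u)=\mathbb E\prod_a(1+W_au_a).$$

Define $\tilde\phi=\phi$ where $|\phi-cs\Psi|\le s^{3/2}$, and $\tilde\phi=cs\Psi$ elsewhere. Then $\tilde\phi$ is odd and $|\tilde\phi|\le5ns$. We have $1\pm\phi\ge s$ and $0<1\pm\tilde\phi\le2$. Replacing $\phi$ by $\tilde\phi$ therefore raises $\log\Pi$ by at most $\log(2/s)$ for each altered block. By (5) and Lemma 4(d), the expected number of altered blocks under $p$ is at most $2s^{3k}\nu$. Hence

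$$\mathrm{KL}(p\|r)\le\mathrm{KL}(p\|\gamma)-\mathbb E_p\log\Pi(\tilde\phi)+o(\Gamma),\tag{10}$$

where $\Pi(\tilde\phi)$ abbreviates $\Pi((\tilde\phi(x_a))_a)$.

*Step 2: the energy of its noisy version.* By (Yes),

$$\Pi(u)=1+\sum_tb'_tu_t+(\text{terms of degree at least }k+1).$$

By Lemma 1(a), $\Pi$ has no zero in the complex polydisc $\|u\|_\infty\le\alpha_0$, where $\alpha_0$ depends only on $\Delta$. Since $\Pi$ is affine in $u_a$, it follows that $|\partial_a\Pi/\Pi|\le2/\alpha_0$ on the polydisc of half this radius. Cauchy's estimates along the line $z\mapsto zu$ now give

$$\partial_a\log\Pi(u)=\sum_{t\ni a}b'_tu_{t\setminus\{a\}}+O(\|u\|_\infty^k),\qquad\|u\|_\infty\le\alpha_0/4.$$

Let $H'$ be defined as $H$ in (4), with $b'$ in place of $b$, and write

$$\log\Pi(\tilde\phi)=H'+V.$$

The derivative estimate and the bound $|\tilde\phi-cs\Psi|\le s^{3/2}$ show that changing one block changes $V$ by at most $\lambda=O(n^{k+1}s^{k+1/2})$. In particular, $n\lambda^2\nu=o(\Gamma)$. The bounded-differences inequality [23] gives

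$$\log\mathbb E_\gamma e^{z(V-\mathbb E_\gamma V)}\le z^2\lambda^2\nu/8,\qquad z\in\mathbb R.\tag{11}$$

*Step 3: the divergence.* Since $\tilde\phi$ is odd, $\mathbb E_\gamma e^{H'+V}=1$. Apply Hölder's inequality with exponents $n/(n-1)$ and $n$, followed by Lemma 1(b) and (11). This yields

$$0\le\mathbb E_\gamma V+(1+o(1))\Gamma+n\lambda^2\nu/8.$$

The Donsker-Varadhan inequality and (11) at $z=-n$ then give

$$\mathbb E_pV\ge\mathbb E_\gamma V-\mathrm{KL}(p\|\gamma)/n-n\lambda^2\nu/8\ge-(1+o(1))\Gamma.$$

By Lemma 1(c),

$$\mathbb E_pH'=\delta^2\sum_tb_tb'_t+o(\Gamma)\ge(2-4\epsilon-o(1))\Gamma.$$

Together with (10) and Proposition 1, these bounds show that $K(D_1)\le(4\epsilon+o(1))\Gamma$.

*Step 4: the distortion constraint.* The bracket in (3) is nonnegative at $D'=D$. It is negative at $D'=D_1$, because $d\kappa(D/D_1)=\Omega(ds^2)$ while $\Gamma=O(ds^{2k})$. By concavity in $1/D'$, it is negative for all $D'\ge D_1$. For $D'\le D_1$, it is at most $K(D_1)$. This proves the proposition. ∎

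### E. Proofs of the Main Results

*Proof of Theorem 1.* Run Algorithm 1 with $n$ sufficiently large. Item 1 follows from Proposition 1 and $\Gamma\ge\delta^2d/(2kN)$. Item 2 follows from Proposition 3, since $4\epsilon\le\eta/4$.

For item 3, every pair meeting the distortion constraint has $I(X;Y)\ge\mathcal L(X,Y)$. Also $3\eta_1+2(\Lambda/c)^k\epsilon=\eta/2$. In case (No), Proposition 2 therefore gives

$$R(D)\ge R_L+(1-\eta/2-o(1))\Gamma\ge R_U-\eta J.\qquad∎$$

*Proof of Theorem 2.* Suppose that $\mathcal L(X,Y)\le R_U-\eta J$. For $n$ sufficiently large, Propositions 1 and 2 give

$$2(\Lambda/c)^k\,\mathbb E\,\mathrm{val}(g(Y))\ge5\eta/8-o(1)\ge\eta/2.$$

Thus $\mathbb E\,\mathrm{val}(g(Y))\ge4\epsilon$. Since $\mathrm{val}\le1$, we have $\mathrm{val}(g(Y))\ge2\epsilon$ with probability at least $2\epsilon$. For long formulas, the sampler therefore produces this event with probability at least $\epsilon$.

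Given a formula, construct the source and run the sampler $\lceil5/\epsilon\rceil$ times, stopping each run at its time bound. Accept if some output $y$ has a computed value $\mathrm{val}(g(y))$ above $3\epsilon/2$. In case (Yes) this happens with probability at least $1-e^{-5}$. In case (No) it never happens. Hence SAT is in BPP.

Finally, a sampler for a conditional distribution, applied to a sample of $p$, gives a sampler for its $Y$-marginal. ∎

## IV. Extension and Discussions

### A. Case of Binary Sources

Let $X\in\{\pm1\}^d$, let $h(X)$ now denote its discrete entropy, and allow expected Hamming distortion $dD$. With $h_b$ the binary entropy function, the corresponding bounds are

$$R_L=h(X)-d\,h_b(D),\qquad R_U=d(\log2-h_b(D)).$$

**Theorem 3.** Fix a rational $D\in(0,\frac12)$ and $\eta\in(0,\frac12)$. It is NP-hard under randomized reductions to distinguish $R(D)\le R_L+\eta J$ from $R(D)\ge R_U-\eta J$. This holds for binary Gibbs sources with interactions of bounded order and degree, Dobrushin influence sums at most $\eta$, and $J=\Omega(d)$.

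*Proof.* Apply Lemma 2 with $w=1$ and $\epsilon=\eta/8$. Use blocks of $n$ bits, and let $\Psi$ be the product of the bits in a block. Put $s=(1-2D)^n$ and $\delta=s^k$, and take $p\propto e^H$ with $H$ as in (4). The influence sums are $O(n\delta)=o(1)$. Lemma 1 gives $\mathbb E_pH=(2+o(1))\Gamma$ and $J=(1+o(1))\Gamma$.

For a pair meeting the distortion constraint, (2) holds with $I(X;Y)$ in place of $\mathcal L$ and with independent bit flips of probability $D$ in place of Gaussian noise. Take $f=H$. After the flips are applied to $y$, the block parities are independent with means $s\Psi(y_a)$. In case (No), $H$ then has mean at most $2\epsilon\Gamma$ and variance $(2+o(1))\Gamma$. Lemma 1(b) gives $R(D)\ge R_L+(1-2\epsilon-o(1))\Gamma$.

In case (Yes), draw block $a$ of the reproduction uniformly subject to having parity $W_a$. Put $D_1=D+s$ and $s_1=(1-2D_1)^n=s+O(ns^2)$. Flips of probability $D_1$ produce the law $2^{-d}\Pi((s_1\Psi(x_a))_a)$. Steps 2 and 3 of Proposition 3 apply with $c=1$, $\tilde\phi=s_1\Psi$, and the uniform law in place of $\gamma$. They give $K(D_1)\le(4\epsilon+o(1))\Gamma$, with $K$ now defined using bit flips.

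The analogue of (3) has bracket $K(D')-d\,\mathrm{KL}(\mathrm{Ber}(D)\|\mathrm{Ber}(D'))$ for $D'\le\frac12$. It is concave in $\log((1-D')/D')$, and its subtracted term is at least $2ds^2$ at $D_1$. Step 4 therefore applies as well. ∎

### B. Relation with Energy-Based Estimators

Take $\beta=1/(2D)$. For any reproduction law $q$, the Boltzmann conditional proportional to $q(y)e^{-\beta|x-y|^2}$ satisfies $\mathcal L\le F_\beta(q)-d/2$. The quadratic energy, with $q=\mathcal N(0,(\sigma^2-D)I)$, already attains $F_\beta(q)-d/2=R_U$.

By Theorem 2, unless NP ⊆ BPP, no polynomial-time procedure can always find an energy that lowers this loss by $\eta J$ and also sample its conditional distribution. This is so for every architecture and every sampler. Yet in the satisfiable case, Proposition 3 constructs a nearly optimal reproduction law by local operations on independent random variables, once an assignment is known.

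## V. Conclusion

We have determined the best worst-case accuracy, relative to Shannon's interval, with which the RD function of a well-conditioned source can be estimated efficiently. The midpoint attains error $J/2$, and no smaller multiple of $J$ is possible unless NP ⊆ BPP. The same barrier applies to reconstructing the conditional distribution. Fast mixing of the source and a tractable normalization factor are therefore not enough to make the RD problem tractable.

The reduction is randomized, and its constant $c_0$ is very small. The results are worst-case statements and do not predict the behavior of neural estimators on particular data. It remains open whether the same sharp threshold holds for energies with only pairwise interactions.

## Appendix A. Proof of Lemma 2

We use the following theorem of Håstad [17]. Let $\mathbb F$ be a finite field of characteristic two, and let $\epsilon_0>0$. Consider a list of equations $e$ of the form $\sum_{v\in e}z_v=\beta_e$ over $\mathbb F$, each in three distinct variables. It is NP-hard to distinguish lists in which a fraction $1-\epsilon_0$ can be satisfied from lists in which at most a fraction $1/|\mathbb F|+\epsilon_0$ can be satisfied.

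Take $|\mathbb F|\ge4/\epsilon^4$, $\epsilon_1=\epsilon^4/8$ and $\epsilon_0=\epsilon_1/|\mathbb F|$. Let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Define the *bias* of a list by

$$\max_{u\ne0}\ \max_{g}\ \mathbb E_e\Big[\chi(u\beta_e)\prod_{v\in e}g_v\Big],$$

where $g$ takes values in $[-1,1]$. By multilinearity, values $\pm1$ suffice.

Given such $u$ and $g$, choose each $z_v$ independently and uniformly subject to $\chi(uz_v)=g_v$. An equation whose term is $+1$ is then satisfied with probability $2/|\mathbb F|$. So a fraction $(1+\text{bias})/|\mathbb F|$ can be satisfied. In the unsatisfiable case, the bias is therefore at most $\epsilon_1$.

*Step 1: bounded degree and no short cycles.* We sparsify as in Trevisan [24]. Repeat each equation $r$ times, where $r$ is at least the length of the formula and at least a large constant. Let $m$ be the new number of equations. Replace each variable by as many copies as it has occurrences. There are $3m$ copies in total and at least $r$ for each variable.

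Put $K_0=\lceil8/\epsilon_1^2\rceil$ and draw $K_0m$ equations independently. Each draw selects a uniform equation and then a uniform copy of each of its variables.

For a fixed sign assignment to the copies, the expected term of a draw equals the original average evaluated at the means over copies. Apply Hoeffding's inequality and a union bound. Except with probability $(|\mathbb F|2^{3m}+1)e^{-4m}$, the bias grows by at most $\epsilon_1$, and so does the violated fraction of a fixed optimal assignment.

A draw contains a given copy with probability $1/m$, and two given copies with probability at most $1/(mr)$. Hence a given drawn equation contains a copy of degree greater than $\Delta_0$ with probability at most $3K_0/\Delta_0$. The expected number of cycles through it with $l\ge2$ equations, in the incidence graph, is at most $6(2K_0)^l/r$.

Delete all equations that contain a copy of degree greater than $\Delta_0$ or lie on a cycle with at most 11 equations. Then discard unused variables. For $\Delta_0$ and $r$ large in terms of $\epsilon$, Markov's inequality shows that at most a fraction $\epsilon_1$ is deleted, with probability at least $0.95$. Thus, with probability at least $0.9$, the remaining list has bias at most $4\epsilon_1$ in the unsatisfiable case. In the satisfiable case it has an assignment $z$ violating at most a fraction $4\epsilon_1$.

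Any nonempty set of $f\le11$ remaining equations has at least $f+2$ variables that occur in it exactly once. Indeed, its incidence graph is a forest. A component with $f'$ equations has $2f'+1$ variables and $3f'$ incidences, so at least $f'+2$ of its variables have degree one.

*Step 2: the product system.* For every remaining variable $v$, every equation $e$, and all $i,j\in\mathbb F$, introduce symbols $\mathsf A_v(i,j)$, $\mathsf B_e(i)$ and $\mathsf C_e(j)$. Each $\mathsf A$-symbol stands for the product of its own group of three cells of $w$ variables. Each $\mathsf B$- or $\mathsf C$-symbol stands for the product of its own single cell. The test $(e,i,j)$ is

$$\mathsf B_e(i)\,\mathsf C_e(j)\prod_{v\in e}\mathsf A_v(i,j)=\chi(\beta_eij).$$

The left sides form the hypergraph product [16] of the list with a complete bipartite graph. Each test has 11 cells. Two equations share at most one variable, so two tests share at most one symbol, and hence at most three cells. Each symbol lies in at most $\max(\Delta_0,|\mathbb F|)$ tests.

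*Step 3: case (No).* An assignment $g$ gives every symbol a value in $[-1,1]$. Two applications of the Cauchy-Schwarz inequality remove $\mathsf B$ and $\mathsf C$, as in [25]:

$$\mathrm{val}(g)^4\le\mathbb E_{i,i',j,j'}\,\mathbb E_e\Big[\chi\big(\beta_e(i+i')(j+j')\big)\prod_{v\in e}\mathsf A_v(i,j)\mathsf A_v(i,j')\mathsf A_v(i',j)\mathsf A_v(i',j')\Big].$$

When $i\ne i'$ and $j\ne j'$, the inner mean is at most the bias. Therefore $\mathrm{val}(g)^4\le2/|\mathbb F|+4\epsilon_1\le\epsilon^4$.

*Step 4: case (Yes).* Draw independent uniform signs $\omega_{v,i}$ and $\omega'_{v,j}$, and set

$$\mathsf A_v(i,j)=\chi(z_vij)\,\omega_{v,i}\,\omega'_{v,j},\qquad\mathsf B_e(i)=\prod_{v\in e}\omega_{v,i},\qquad\mathsf C_e(j)=\prod_{v\in e}\omega'_{v,j}.$$

Fill the groups independently with uniform signs having these products. This defines $W$. Each coordinate depends on boundedly many independent signs, and each sign affects boundedly many coordinates. So $W$ has a dependency graph of bounded degree.

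The product on test $(e,i,j)$ is the constant $\chi(ij\sum_{v\in e}z_v)$. It equals the prescribed sign whenever $z$ satisfies $e$.

Now suppose that $0<|S|\le11w$ and $\mathbb EW_S\ne0$. Then $S$ is a union of whole groups, and every $\omega$ and $\omega'$ cancels in the product. There are at most 11 symbols in $S$, and at most three are $\mathsf A$-symbols.

If $S$ has $f\ge1$ symbols $\mathsf B_e(i)$ with the same $i$, then by Step 1 they leave at least $f+2$ signs $\omega_{v,i}$ uncancelled. Each $\mathsf A$-symbol cancels only one of these. Thus $S$ has at most one $\mathsf B$-symbol. If it has $\mathsf B_e(i)$, its $\mathsf A$-symbols are exactly $\mathsf A_v(i,j_v)$ for $v\in e$. The same argument applies to $\mathsf C$-symbols.

Suppose that $\mathsf B_e(i)$ is present. The three signs $\omega'_{v,j_v}$ must then be cancelled by a single $\mathsf C$-symbol. It must be $\mathsf C_e(j)$, with every $j_v=j$, so $S$ is a test. The case in which a $\mathsf C$-symbol is present is symmetric.

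If neither is present, then for each $v$ the pairs $(i,j)$ that occur form a simple bipartite graph with even degrees and at most three edges. Such a graph is empty, which contradicts $S\ne\emptyset$. ∎

## Appendix B. Proof of Lemma 3

Take $w=4j$, with $j$ large enough that $\binom{4j}j\ge9^j$. This is possible because $\binom{4j}j^{1/j}\to256/27$. On one cell, define

$$L(\xi)=\binom{4j}j^{-1}\sum_{|I|=j}\prod_{i\in I}(\xi_i^2-1).$$

Let $Q'$ be the product of $L^2$ over the 11 cells. Let $Q''=\sum_{|I|=k/2}\xi_I^2$, where $I$ ranges over subsets of all $k$ variables. Set

$$Q=2Q'+(\sqrt k/\Lambda)\,Q''.$$

This polynomial is nonnegative, even in each variable, and of degree $k$. Top-degree monomials of $Q'$ involve all 11 cells, and those of $Q''$ involve at least six. This proves (c).

For (a), suppose first that every $|\xi_i|\ge\sqrt k$. Then $\xi_i^2-1\ge(1-1/k)\xi_i^2$. The arithmetic-geometric mean inequality in each cell gives

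$$Q'\ge(1-1/k)^{k/2}\prod_i|\xi_i|\ge\tfrac12\prod_i|\xi_i|.$$

Suppose instead that $\min_i|\xi_i|<\sqrt k$ and $\max_i|\xi_i|>\Lambda$. Let $I$ index the $k/2$ largest absolute values. Match the other indices with those of $I$, pairing the smallest value with the largest. This gives $\prod_i|\xi_i|\le(\sqrt k/\Lambda)\xi_I^2$, which proves (a).

For (b), orthogonality gives $\mathbb E_\gamma L^2=2^j/\binom{4j}j\le(2/9)^j$. Since $c^{4j}=(4/\pi^2)^j$ and $2/9<4/\pi^2$, we have $c^{-k}\mathbb E_\gamma Q'\to0$ as $j\to\infty$.

The top Hermite component of a polynomial with top-degree part $\sum_\alpha a_\alpha\xi^\alpha$ has squared norm $\sum_\alpha a_\alpha^2\,\alpha!$. A top-degree monomial of $L^2$ has $i$ fourth powers and $2j-2i$ squares, for some $i$. Its coefficient is $\binom{2j-2i}{j-i}\binom{4j}j^{-2}\le2^{2j-2i}9^{-2j}$. Its contribution is therefore at most $9^{-4j}\,24^i\,8^{2j-2i}$. Summing over monomials,

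$$\|(L^2)_{4j}\|^2\le9^{-4j}\,[u^{2j}](1+8u+24u^2)^{4j}\le9^{-4j}\,16^{2j}\,2^{4j}=(8/9)^{4j}.$$

Here $[u^{2j}]$ denotes a coefficient, which we bounded by evaluating at $u=1/16$. Hence $\|Q'_k\|^2\le(8/9)^k\to0$. Choose $j$ large, and then choose $\Lambda$ large enough that the contribution of $Q''$ is negligible. This proves (b). ∎

## Appendix C. Proof of Lemma 4

Fix a large odd $n$, so that $2e^{-n^2/2}<s^{3k}/10$. Let $\psi_0$ be the normalized Hermite polynomial of degree $n$. It satisfies $\|\psi_0\|=1$, $\|\psi_0'\|^2=n$ and $\mathsf M_\rho\psi_0=\rho^n\psi_0$. For a small rational $a>0$, put

$$\psi(x)=\psi_0\big(\sin(ax)/a\big),\qquad U(x)=N^{-1/2}\sum_{i=1}^N\psi(x_i).$$

The function $\psi$ is an odd trigonometric polynomial. By dominated convergence, $\psi\to\psi_0$ and $\psi'\to\psi_0'$ in $L^2(\gamma)$ as $a\to0$. We first choose $a$ small and then $N$ large.

We use the Berry-Esseen theorem in Kolmogorov and Wasserstein distance [26]. A sum of $N$ independent terms bounded by $C/\sqrt N$, with variance at least $\frac12$, is within $O_C(N^{-1/2})$ of the Gaussian with the same mean and variance.

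Fix a $C^2$ piecewise polynomial cutoff $\vartheta$ with values in $[0,1]$, equal to 1 on $[0,2]$ and to 0 on $[3,\infty)$. Define

$$\Psi=\vartheta(|\nabla U|^2/n)\,\tau(U).$$

*Part (b).* We have $|\nabla U|^2=N^{-1}\sum_i\psi'(x_i)^2$. The gradient and Hessian of this function, and the Hessian of $U$, tend to zero uniformly in norm as $N\to\infty$. Wherever the cutoff is nonzero, $|\nabla U|^2\le3n$. The product rule gives (b).

*Part (a).* Let $v(y)=\mathrm{Var}\,\psi(y+\sqrt DZ)$ for $y\in\mathbb R$. This is a trigonometric polynomial. Gaussian smoothing multiplies each frequency by a nonzero number. Hence there is a trigonometric polynomial $\tilde v$ with $\mathbb E\tilde v(y+\sqrt DZ)=v(y)$ for every $y$. Moreover,

$$\bar v:=\mathbb E_\gamma\tilde v=\|\psi\|^2-\|\mathsf M_{\sqrt{1-D}}\,\psi\|^2\longrightarrow1-s^2\qquad(a\to0).$$

Define

$$\mathcal B=\{|U|>n\}\cup\Big\{\Big|N^{-1}\sum_i\tilde v(x_i)-\bar v\Big|>N^{-1/4}\Big\}.$$

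Under $\gamma$, the variable $U$ converges to $\mathcal N(0,\|\psi\|^2)$, and $|\nabla U|^2$ converges in probability to $\|\psi'\|^2<2n$. The second set in $\mathcal B$ has vanishing measure by Chebyshev's inequality. These facts prove (a).

*Part (c).* The variance of $U(y+\sqrt DZ)$ is $N^{-1}\sum_iv(y_i)$. This is also the mean of $N^{-1}\sum_i\tilde v(y_i+\sqrt DZ_i)$. If it differs from $\bar v$ by more than $2N^{-1/4}$, Chebyshev's inequality gives the first alternative, uniformly in $y$.

Otherwise the variance is as close to $1-s^2$ as we wish. If $|\mathbb EU(y+\sqrt DZ)|>2n$, Chebyshev's inequality again gives the first alternative. In the remaining case the mean is $\mu(y)$, and the Berry-Esseen theorem gives the second alternative.

*Part (d).* Put $s_1=\rho_1^n=s+O(ns^2)$ and let $x\sim\gamma$. Given $x$, the variable $U(\rho_1x+\sqrt{D_1}Z)$ is a sum of independent terms. Its conditional mean differs from $s_1U(x)$ by a variable of $L^2$ norm $\|\mathsf M_{\rho_1}\psi-s_1\psi\|$. This tends to zero with $a$, uniformly in $N$. Its conditional variance converges in probability to $\|\psi\|^2-\|\mathsf M_{\rho_1}\psi\|^2$, which tends to $1-s_1^2$.

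By the Berry-Esseen theorem, we can therefore choose $a$ and $N$ so that, outside a set of Gaussian measure $s^{3k}$, we have $|U|\le n$, $\Psi=U$, and

$$\Big|\phi(x)-(1-s)\,\mathbb E\,\mathrm{sgn}\big(s_1U(x)+\sqrt{1-s_1^2}\,Z\big)\Big|\le s^2.$$

Since $\mathbb E\,\mathrm{sgn}(u+Z)=cu+O(|u|^3)$, it follows that $\phi=cs\Psi+O(n^2s^2)$ there. The error is below $s^{3/2}$ for large $n$. ∎
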